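# Independent subspace analysis of arbitrary stochastic processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subspace analysis (ISA) splits a random vector linearly into independent irreducible parts. Theis, and Gutch and Theis, showed that the result is essentially unique in finite dimension when the covariance exists. We treat arbitrary stochastic processes, with no moment condition and no generative model. The finite-dimensional theorem then becomes false, since a Poisson process has no irreducible component. We prove that every process is, in exactly one way, the independent sum of a Gaussian part, irreducible non-Gaussian parts and a diffuse part, and that the diffuse part is infinitely divisible. When the span of the process is separable, we resolve the diffuse part into a continuum of irreducible sources, again uniquely. This restores existence and uniqueness of ISA for every random element of a separable Banach space. A sharp tail condition rules out the continuum.

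## 1 Independent subspaces of a process

Let $L$ be the space of real random variables on a probability space, modulo almost sure equality and additive constants. Convergence in $L$ means convergence in probability after subtracting suitable constants. For a process $X=(X_t)_{t\in T}$ with any index set, let $H(X)$ be the closed linear span of the $X_t$ in $L$.

A closed subspace $U$ of a closed space $H\subset L$ is an *(independent) component* of $H$ if $H=U+V$ for a closed subspace $V$ that is stochastically independent of $U$. Then $U\cap V=0$. We call the projection $P$ onto $U$ along $V$ a *splitting* and put $P'=I-P$. We write $H=\bigoplus_i H_i$ if the $H_i$ are closed, mutually independent[^1] and span a dense subspace of $H$. A subspace is *Gaussian* if all its elements are Gaussian, constants included. The task of ISA is to find the components of $H(X)$.

### 1.1 Why go beyond finite dimension?

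Curves, fields and time series are infinite-dimensional, and the operators that mix them, such as blurring, often have no bounded inverse. The space $H(X)$ is unaffected by such mixing. If $S$ takes values in a separable Hilbert space and $A$ is bounded and injective, then $A^*$ has dense range, so $H(AS)=H(S)$. A uniqueness theorem for the components of $H(X)$ is therefore an identifiability theorem for source separation.

In finite dimension an ISA exists because repeated splitting must stop, and uniqueness can be approached by comparing dimensions. Neither argument is available here. A process with independent increments can be cut along the time axis indefinitely, so we must first determine what the sources of a general process are.

### 1.2 Previous approaches

Comon [4] established identifiability of independent component analysis (ICA), and Cardoso [3] proposed multidimensional sources. Theis [16, theorem 1.8] introduced irreducibility and stated existence and uniqueness of ISA for finite-dimensional vectors with a covariance, with a sketch of proof. Gutch and Theis [7] gave a full proof. Closest to our setting is their extension of ICA to infinitely many sources [8]. Cheng [5] proved a related uniqueness theorem for scalar linear processes. Both results presuppose a representation by scalar independent sources.

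Continuous families of independent variables were studied by Feldman [6], Rajput and Rosiński [14] and Tsirelson [17]. There a Boolean algebra of independent pieces is given in advance, whereas we must obtain it from the law of $X$. Once it is available, our proofs of infinite divisibility and of lemma 3.1 are standard arguments from that theory. The description of a process by a closed space of random variables is developed in [18]. For Banach spaces, the $L^p$-projections with $p\ne2$ commute and lead to an integral representation [1]. This covers lemma 1.3 below for symmetric $p$-stable processes with $1\le p<2$.

Several other ideas are borrowed. Finite differences of log-characteristic functions come from the Darmois–Skitovich theory [11], and moving projections between three arguments comes from the theory of higher-degree forms [10]. Gaussian integration by parts also underlies non-Gaussian component analysis [2]. Lemma 2.2 is Lévy's argument for essentially convergent series. Theorem 3.4 is modelled on Mautner's theorem on direct integrals of representations [13].

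### 1.3 General ISA of a process

**Definition 1.1.** *A closed space $H$ is* irreducible *if $H\neq0$ and its only components are $0$ and $H$. It is* diffuse *if it has no irreducible component. A* discrete ISA *of $H$ is a decomposition $H=\bigoplus_iH_i$ into irreducible spaces.*

For a vector in $\mathbb R^n$ that is not concentrated on an affine hyperplane, a discrete ISA is an ISA in the sense of [16]. Bases of the $H_i$ give the rows of the demixing matrix, so the scaling indeterminacy is just the choice of these bases.

A closed Gaussian space is a Hilbert space under the covariance, and its splittings are the orthogonal projections. Its irreducible components are therefore its lines.

**Theorem 1.2.** *For every process $X$, the space $H=H(X)$ has a decomposition*
$$H=G\oplus\bigoplus_{i\in\Lambda}H_i\oplus D$$
*with $G$ Gaussian, each $H_i$ irreducible and non-Gaussian, and $D$ diffuse. The spaces $G$ and $D$ and the set $\{H_i\}$ are unique. Moreover:*

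*(i) The components of $H$ are exactly the spaces $G_0\oplus\bigoplus_{i\in\Lambda_0}H_i\oplus D_0$, where $G_0$ is a closed subspace of $G$, $\Lambda_0\subset\Lambda$, and $D_0$ is a component of $D$.*

*(ii) The splittings of $D$ form a complete atomless Boolean algebra, and every finite vector of elements of $D$ is infinitely divisible.*

*(iii) A discrete ISA exists if and only if $D=0$. It then consists of the $H_i$ and the lines through an orthonormal basis of $G$.*

The proof, given in section 2, rests on the following lemma.

**Lemma 1.3.** *If $H$ has no nonzero Gaussian component, then any two splittings of $H$ commute.*

### 1.4 Dealing with the diffuse part

To analyse $D$ we replace the sum of sources by an integral. A *resolution* of $H$ is a family of splittings $P_B$, indexed by the Borel sets $B\subset[0,1]$, such that

- $P_{[0,1]}=I$ and $P_BP_C=P_{B\cap C}$;
- $P_{\cup B_n}f=\sum_nP_{B_n}f$ for disjoint $B_n$ and all $f\in H$;
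- $P_B=0$ exactly when the Lebesgue measure $|B|$ is zero.

A sequence $X=(X_n)$ in $H$ is *cyclic* if the $P_BX_n$ span a dense subspace.

Lemma 3.1 will show that every sequence $X$ in such a space has *fibres*. These are infinitely divisible random sequences $Y^s$, $s\in[0,1]$, each on its own probability space, with the following property. For every $d$, the Gaussian covariance and the Lévy measure of $(Y^s_n)_{n\le d}$ are Borel in $s$, and their integrals over any $B$ are those of $(P_BX_n)_{n\le d}$. Thus $Y^s$ is the source located at $s$.

**Definition 1.4.** *A* continuous ISA *of $H$ is a resolution with a cyclic sequence whose fibre spaces $H(Y^s)$ are irreducible and non-Gaussian for almost every $s$.*

**Theorem 1.5.** *A separable closed space $H\ne0$ has a continuous ISA if and only if it is diffuse. The only indeterminacies are the following.*

*(i) Permutation. Any two continuous ISAs satisfy $P_B=\tilde P_{\tau(B)}$ for a Borel isomorphism $\tau$ between conull subsets of $[0,1]$ that preserves null sets in both directions. For a fixed sequence and almost every $s$, the law of $Y^s$ is, up to translation, the $j(s)$-th convolution power of the law of $\tilde Y^{\tau(s)}$. Here $j$ is the density of $B\mapsto|\tau(B)|$.*

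*(ii) Scaling. For a fixed resolution, the joint fibres $(Y^s,Z^s)$ of any two cyclic sequences satisfy $H(Y^s)=H(Z^s)$ for almost every $s$.*

This is proved in section 3. Together the two theorems give the general result.

**Theorem 1.6** (Existence and uniqueness of ISA for processes). *Let $H(X)$ be separable. Then it is the independent sum of a Gaussian space, at most countably many irreducible non-Gaussian spaces, and a space that is zero or carries a continuous ISA. These spaces are unique, and the continuous ISA is unique up to the permutation and scaling of theorem 1.5.*

*Proof.* By theorem 1.5, the condition on the last space says exactly that it is diffuse, so theorem 1.2 applies. Each element of $H(X)$ has only countably many nonzero projections onto the $H_i$ (lemma 2.2). Applying this to a dense sequence shows that $\Lambda$ is countable. $\square$

Separability holds whenever $X$ generates a countably generated $\sigma$-field. This includes all random sequences, and all random elements of separable Banach spaces, indexed by the dual space. For finite $T$ we have $D=0$ and recover the theorem of [16, 7], without using a covariance.

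## 2 The algebra of splittings

Fix representatives of the elements of $L$ in a linear way, with integrable variables centred. Put $\varphi(f)=\mathbb Ee^{if}$. Subspaces $U,V$ are independent exactly when $\varphi(u+v)=\varphi(u)\varphi(v)$ on $U\times V$.

Let $\tilde f(\omega,\omega')=f(\omega)-f(\omega')$ be the symmetrization, let $\gamma$ be the standard normal law, and set
$$\|f\|^2=\int\big(1-|\varphi(tf)|^2\big)\,\gamma(dt)=\tfrac12\int\mathbb E\,|e^{it\tilde f}-1|^2\,\gamma(dt)=1-\mathbb Ee^{-\tilde f^2/2}.$$
The middle expression shows that $\|\cdot\|$ is subadditive. The last shows that $\|f_n\|\to0$ exactly when $\tilde f_n\to0$ in probability, or equivalently when $f_n$ minus its median does. So $\|f-g\|$ metrizes $L$. The metric is complete, because $L$ is the quotient of $L^0$ by a closed subspace.

For any fixed $\delta>0$ we also have
$$f_n\to0\iff\int_0^\delta\big(1-|\varphi(tf_n)|^2\big)\,dt\to0,\tag{1}$$
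since the integral equals $\delta\,\mathbb E\big(1-\sin(\delta\tilde f_n)/(\delta\tilde f_n)\big)$.

Independent $u,v$ satisfy $\|u\|\le\|u+v\|$. Hence splittings are contractions, and the sum of two independent closed spaces is closed. Independence also passes to closures.

### 2.1 Products and limits

**Lemma 2.1.** *Let $P,Q$ be splittings of $H$.*

*(a) The range of $P$ determines $P$.*

*(b) If $QH\subset PH$, then $PQ=QP=Q$; we write $Q\le P$. The components of $PH$ are the components of $H$ contained in $PH$.*

*(c) If $P,Q$ commute, then $PQ$ is a splitting. Finitely many splittings with pairwise products zero have mutually independent ranges, and their sum is a splitting.*

*Proof.* Suppose $f$ is independent of $PH$, and write $u=Pf$, $v=P'f$. Then
$$\varphi(tv)=\varphi(tf)\varphi(-tu)=\varphi(tv)|\varphi(tu)|^2.$$
So $|\varphi(tu)|=1$ for small $t$, and $u=0$. Thus $\ker P$ is the set of all elements independent of $PH$, which proves (a).

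If $QH\subset PH$, this description gives $\ker P\subset\ker Q$. Hence $PQ=QP=Q$, and $Q$ restricts to a splitting of $PH$. Conversely, if $PH=U_1\oplus U_2$, then $U_1,U_2,P'H$ are mutually independent. This proves (b).

If $P,Q$ commute, then $PH=PQH\oplus PQ'H$, so $PQ$ is a splitting. The last claim follows by induction. For $S_k=P_1+\dots+P_k$ we have $S_k'=S_{k-1}'P_k'$, and $P_kH\subset\ker S_{k-1}$ is independent of $S_{k-1}H$. $\square$

**Lemma 2.2.** *An increasing net of splittings $P_\alpha$ converges pointwise to a splitting with range $\overline{\bigcup_\alpha P_\alpha H}$ and kernel $\bigcap_\alpha\ker P_\alpha$. In particular, if $H=\bigoplus_iH_i$ and $P_i$ is the splitting onto $H_i$, then $f=\sum_iP_if$ unconditionally, with countably many nonzero terms.*

*Proof.* If $(P_\alpha f)$ is not Cauchy, there are $\varepsilon>0$ and $\alpha_1\le\alpha_2\le\cdots$ such that $d_n=(P_{\alpha_{n+1}}-P_{\alpha_n})f$ satisfies $\|d_n\|\ge\varepsilon$. By lemma 2.1,
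$$|\varphi(tf)|\le\prod_n|\varphi(td_n)|.$$
The left side is positive on some interval $[0,\delta]$, so $|\varphi(td_n)|\to1$ there. Then $d_n\to0$ by (1), a contradiction.

The limit $P$ is thus a linear contraction. It maps into $U=\overline{\bigcup P_\alpha H}$ and is the identity on $U$. It vanishes on $V=\bigcap\ker P_\alpha$, and $f-Pf\in V$ for all $f$. Finally, $V$ is independent of each $P_\alpha H$, hence of $U$. For the last assertion, use the net of finite sums of the $P_i$. $\square$

### 2.2 The Gaussian part

For integrable $g\in H$ and arbitrary $f\in H$, put $m_g(f)=\mathbb E[ge^{if}]$. If $P$ is a splitting, then $Pg$ and $P'g$ are integrable by Fubini's theorem, and
$$m_{Pg}(f)=m_g(Pf)\,\varphi(P'f).\tag{2}$$
Indeed, both sides equal $m_{Pg}(Pf)\varphi(P'f)$, because $P'g$ is centred and independent of $Pf$. For jointly Gaussian $g,h$ we have
$$m_g(h)=i\operatorname{Cov}(g,h)\,\varphi(h).\tag{3}$$

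Let $G$ be the set of integrable $g\in H$ for which there is a real linear functional $c_g$ on $H$ with
$$m_g(f)=i\,c_g(f)\,\varphi(f)\qquad\text{for all }f\in H.$$
The functional is unique, since $\varphi(tf)\ne0$ for small $t$. So $G$ is a linear space and $g\mapsto c_g$ is linear.

**Lemma 2.3.** *The space $G$ is a Gaussian component and contains all Gaussian components of $H$. Its splitting commutes with every splitting of $H$.*

*Proof.* For $g\in G$, the function $y(t)=\varphi(f+tg)$ solves $\dot y=-(c_g(f)+tc_g(g))y$. Hence
$$\varphi(f+tg)=\varphi(f)\exp\big(-tc_g(f)-t^2c_g(g)/2\big).\tag{4}$$
Taking $f=0$ shows that $G$ is Gaussian. Taking $f\in G$ then gives $c_g(f)=\operatorname{Cov}(g,f)$.

Let $F\subset G$ have a finite orthonormal basis $(g_j)$. The map $f\mapsto\sum_jc_{g_j}(f)g_j$ is a projection onto $F$, and its kernel is independent of $F$ by (4). By lemma 2.2, $\overline G$ is a Gaussian component with complement $N=\bigcap_{g\in G}\ker c_g$.

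If $PH$ is any Gaussian component and $g\in PH$, then (2) and (3) give $m_g(f)=i\operatorname{Cov}(g,Pf)\varphi(f)$. So $PH\subset G$, and in particular $\overline G=G$.

For an arbitrary splitting $P$ and $g\in G$, (2) gives $Pg\in G$ and $c_{Pg}=c_g\circ P$. So $P$ preserves both $G$ and $N$. $\square$

### 2.3 Commutation

*Proof of lemma 1.3.* By hypothesis $G=0$. Let $P,Q$ be splittings and put $A=PQP'$. We show first that $AH$ is Gaussian and then that it vanishes.

Let $\psi(f)$ be the germ at $t=0$ of $t\mapsto-\log|\varphi(tf)|^2$. This defines an even map from all of $H$ to the additive group of germs, whatever the zeros of $\varphi$. It satisfies $\psi(0)=0$, and $\psi(f)=\psi(Rf)+\psi(R'f)$ for every splitting $R$. With $\Delta_a\psi(f)=\psi(f+a)-\psi(f)$, it follows that
$$(\Delta_{Ra}\Delta_b\psi)(f)=(\Delta_{Ra}\Delta_{Rb}\psi)(Rf)=(\Delta_a\Delta_{Rb}\psi)(f).$$
Difference operators commute, so a splitting can be moved between any two increments of a third difference. For all $x,y,z\in H$ this gives
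$$\Delta_{PQP'x}\Delta_y\Delta_z\psi=\Delta_{QP'x}\Delta_{Py}\Delta_z\psi=\Delta_{P'x}\Delta_{Py}\Delta_{Qz}\psi=\Delta_{PP'x}\Delta_y\Delta_{Qz}\psi=0.$$

Put $w=Ax$, take $y=z=w$ and evaluate at $-w$. The result is $\psi(2w)=4\psi(w)$. So on an interval around $0$, the function $\theta(t)=-\log\mathbb E\cos(t\tilde w)$ is finite and satisfies $\theta(t)=4^n\theta(2^{-n}t)$ for all $n\ge0$. Since
$$4^n\,\mathbb E\big(1-\cos(2^{-n}t\tilde w)\big)\le\theta(t),$$
Fatou's lemma gives $\mathbb E\tilde w^2<\infty$. Letting $n\to\infty$ now yields $\theta(t)=t^2\mathbb E\tilde w^2/2$ near $0$. Thus $\tilde w$ has Gaussian moments and is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian, so $w$ is Gaussian. As $AH$ is a linear space, its elements are jointly Gaussian.

In particular $w$ is integrable. For any $f\in H$, three applications of (2), followed by (3), give
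$$\begin{aligned}
m_{P'QPw}(f)&=m_w(Af)\,\varphi(P'QP'f)\,\varphi(Q'P'f)\,\varphi(Pf)\\
&=i\operatorname{Cov}(w,Af)\,\varphi(PQP'f)\,\varphi(P'QP'f)\,\varphi(Q'P'f)\,\varphi(Pf)\\
&=i\operatorname{Cov}(w,Af)\,\varphi(f).
\end{aligned}$$
The last step merges the factors from left to right, using $P$, $Q$ and $P$ in turn. Hence $P'QPw$ belongs to $G$, with functional $f\mapsto\operatorname{Cov}(w,Af)$. Since $G=0$, this functional vanishes, and $f=x$ gives $w=0$.

So $PQP'=0$. Exchanging $P$ and $P'$ gives $P'QP=0$, and therefore $PQ=PQP=QP$. $\square$

### 2.4 Recovering the components

*Proof of theorem 1.2.* Write $H=G\oplus N$ as in lemma 2.3. By lemma 2.1(b), $N$ has no nonzero Gaussian component. By lemmas 1.3 and 2.1, its splittings form a Boolean algebra with meet $PQ$ and complement $P'$. This algebra is complete by lemma 2.2.

The ranges $H_i$ of its atoms are the irreducible components of $N$. They are non-Gaussian and mutually independent. Let $D$ be the complement in $N$ of their closed span. Then $D$ is diffuse, and its splittings form a complete atomless Boolean algebra $\mathfrak B$. This proves existence.

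Any splitting $P$ of $H$ preserves $G$ and $N$, and hence, by commutativity on $N$, each $H_i$ and $D$. So
$$PH=PG\oplus\bigoplus_iPH_i\oplus PD,\qquad PH_i\in\{0,H_i\}.$$
Conversely, each space listed in (i) has an independent complement, formed summand by summand. This proves (i).

By (i), an irreducible component of $H$ is a line in $G$ or one of the $H_i$, and a diffuse component lies in $D$. Gaussian components lie in $G$. The summands of any other decomposition as in the theorem span a dense subspace. Projecting this subspace onto $G$, $H_i$ and $D$ shows that the inclusions are equalities and that every $H_i$ occurs. This proves uniqueness, and the same argument gives (iii).

It remains to prove infinite divisibility. For $f\in D$, choose $\delta>0$ with $|\varphi(tf)|\ge\frac12$ on $[0,\delta]$, and put
$$\mu_f(P)=-\int_0^\delta\log|\varphi(tPf)|^2\,dt,\qquad P\in\mathfrak B.$$
This function is finitely additive. Since $|\varphi(tPf)|\ge|\varphi(tf)|\geq\frac12$, it is finite, and (1) gives
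$$\mu_f(P)\to0\iff\|Pf\|\to0.\tag{5}$$
By lemma 2.2, $\mu_f$ is therefore continuous along increasing nets.

Given $f_1,\dots,f_d\in D$, let $\mu=\sum_j\mu_{f_j}$. The supremum of all $\mu$-null elements is null, and $\mu$ is strictly positive below its complement. As $\mathfrak B$ has no atoms, $\mu$ is a finite atomless measure. So $I$ has finite partitions into splittings of arbitrarily small measure.

By (5), after centring at coordinatewise medians, $(f_1,\dots,f_d)$ is up to translation the sum of each row of a triangular array of rowwise independent vectors that tend to zero in probability, uniformly within rows. Khinchin's theorem [15, theorem 9.3] says that every limit law of translated row sums of such an array is infinitely divisible. This completes (ii). $\square$

## 3 Continuous ISA

### 3.1 Fibres

Call a space *infinitely divisible* if all its finite vectors are. The closed span of an infinitely divisible sequence has this property. For a pair $(f,g)$ in such a space, with Gaussian covariance $\sigma$ and Lévy measure $\nu$, define
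$$\rho(f)=\sigma_{11}+\int\min(1,x^2)\,\nu(dx,dy),\qquad K(f,g)=-\sigma_{12}+\int(e^{ix}-1)(e^{iy}-1)\,\nu(dx,dy).$$
The quantity $\rho(f)$ does not depend on $g$. Both quantities ignore translations, and both add when independent pairs are added.

The Lévy–Khinchin formula gives $\varphi(f+g)=\varphi(f)\varphi(g)e^{K(f,g)}$. Since $K(tf,tg)$ is continuous in $t$ and vanishes at $0$, subspaces $U,V$ are independent exactly when $K=0$ on $U\times V$.

By Minkowski's inequality $\rho^{1/2}$ is subadditive, and clearly $\rho(\lambda f)\le\max(1,\lambda^2)\rho(f)$. The kernel $K$ is symmetric, $K(0,g)=0$, and the Cauchy–Schwarz inequality gives
$$|K(f,g)-K(h,g)|\le4\,\rho(f-h)^{1/2}\rho(g)^{1/2}.\tag{6}$$
The function $-\log|\varphi(tf)|^2=t^2\sigma_{11}+2\int(1-\cos tx)\,d\nu$ is at most $4\max(1,t^2)\rho(f)$. Its integral over $[0,1]$ is at least a positive absolute constant times $\rho(f)$. Hence $f_n\to0$ exactly when $\rho(f_n)\to0$, and both $\rho$ and $K$ are continuous.

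In this subsection and the next, fix a resolution $(P_B)$ of $H$.

**Lemma 3.1.** *The space $H$ is infinitely divisible. Every sequence $X$ in $H$ has fibres, whose laws are unique up to translation for almost every $s$.*

*Proof.* First, $\|P_Bf\|\to0$ as $|B|\to0$. Otherwise there are sets with $|B_n|\le2^{-n}$ and $\|P_{B_n}f\|\ge\varepsilon$. The sets $C_n=\bigcup_{k\ge n}B_k$ then decrease to a null set while $\|P_{C_n}f\|\ge\varepsilon$, contradicting countable additivity. Partitions into short intervals and Khinchin's theorem now give infinite divisibility.

Fix $d$. Let $\Sigma_B$ and $\nu_B$ be the Gaussian covariance and Lévy measure of $(P_BX_n)_{n\le d}$, and put $\kappa_B=\min(1,|x|^2)\nu_B$. These are finitely additive in $B$, and
$$\operatorname{tr}\Sigma_B+\kappa_B(\mathbb R^d)\le\sum_{n\le d}\rho(P_BX_n)\to0\qquad\text{as }|B|\to0.$$
So they are countably additive and absolutely continuous in $B$. The Radon–Nikodym theorem gives $\Sigma_B=\int_B\Sigma_s\,ds$ with $\Sigma_s$ positive semidefinite.

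A finite nonnegative bimeasure on two standard Borel spaces extends to a measure on their product, which can be disintegrated (compare [14, section 2]). Thus $\kappa_B=\int_B\kappa_s\,ds$ for a Borel kernel of finite measures on $\mathbb R^d\setminus\{0\}$. Put $\nu_s=\kappa_s/\min(1,|x|^2)$.

The pairs $(\Sigma_s,\nu_s)$ are unique almost everywhere, so they are consistent in $d$ outside one null set. Choose the translations successively to make the corresponding laws consistent. Kolmogorov's extension theorem then gives $Y^s$. On the null set take $Y^s=0$. $\square$

Let $E$ be the space of finitely supported real sequences, with basis $(e_n)$, and let $E_0$ be its countable subset of rational sequences. For $a,b\in E$ write
$$a\cdot X=\sum_na_nX_n,\qquad\rho_s(a)=\rho(a\cdot Y^s),\qquad K_s(a,b)=K(a\cdot Y^s,b\cdot Y^s).$$
A *step function* is a map $u:[0,1]\to E$ with countably many values, Borel level sets and $\int\rho_s(u(s))\,ds<\infty$. Step functions form a vector space.

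**Lemma 3.2.** *There is a linear map $J$ from step functions to $H$ with $J(1_Ba)=P_B(a\cdot X)$, $P_BJu=J(1_Bu)$ and*
$$\rho(Ju)=\int_0^1\rho_s(u(s))\,ds,\qquad K(Ju,Jv)=\int_0^1K_s(u(s),v(s))\,ds.\tag{7}$$

*Proof.* For finitely-valued $u$, put $Ju=\sum_aP_{\{u=a\}}(a\cdot X)$. Passing to a common partition for $u$ and $v$, we obtain (7) from the definition of fibres and additivity over independent pairs.

For general $u$, choose $B_k\uparrow[0,1]$ such that $u$ has finitely many values on each $B_k$. By (7), the sequence $J(1_{B_k}u)$ is Cauchy, and its limit $Ju$ does not depend on this choice. All assertions pass to the limit, using (6) and dominated convergence for $K$. $\square$

**Lemma 3.3.** *Let $X$ be cyclic, let $\hat X$ be any sequence in $H$, and let $(Y^s,Z^s)$ be the fibres of $(X,\hat X)$. Then $H(Z^s)\subset H(Y^s)$ for almost every $s$.*

*Proof.* Fix $n$. By cyclicity, $\hat X_n=\lim_kJu_k$ for finitely-valued $u_k$. Formula (7) for the joint sequence gives
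$$\int_0^1\rho\big(Z^s_n-u_k(s)\cdot Y^s\big)\,ds\to0.$$
Along a subsequence, the integrand tends to zero almost everywhere. $\square$

### 3.2 When are the fibres irreducible?

**Theorem 3.4.** *Let $X$ be cyclic, with fibres $Y^s$. Then $H(Y^s)$ is irreducible and non-Gaussian for almost every $s$ if and only if every splitting of $H$ is one of the $P_B$.*

*Proof.* Suppose first that the fibres are irreducible and non-Gaussian. Let $Q$ be a splitting that commutes with all $P_B$, and let $(Y^s,Z^s,W^s)$ be the fibres of $(X,QX,Q'X)$. By (7), $Y^s=Z^s+W^s$ modulo constants for almost every $s$.

The variables $P_B(a\cdot QX)\in QH$ and $P_B(b\cdot Q'X)\in Q'H$ are independent, so
$$\int_BK(a\cdot Z^s,b\cdot W^s)\,ds=0\qquad\text{for all }B.$$
Outside one null set, the integrand therefore vanishes for all $a,b\in E_0$. By continuity, $H(Z^s)$ and $H(W^s)$ are independent. Lemma 3.3 now gives $H(Y^s)=H(Z^s)\oplus H(W^s)$ almost everywhere, so one of the two summands is zero.

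Let $B$ be the Borel set on which $\rho(W_n^s)=0$ for all $n$. By (7), $P_BQ'X=0$ and $P_{B^c}QX=0$. Hence $QX=P_BX$, and commutation and cyclicity give $Q=P_B$.

By lemma 2.3, this applies to the splitting onto $G$, so $G=P_BH$ for some $B$. As $P_BX$ is Gaussian, the Lévy measures of $Y^s$ vanish for almost every $s\in B$. Thus $|B|=0$ and $G=0$. By lemma 1.3, every splitting commutes with the resolution, and so belongs to it.

Conversely, suppose that every splitting is a $P_B$. Then $H$ is diffuse, so $G=0$. The set $B$ on which $Y^s$ is Gaussian, possibly constant, is Borel. The space $P_BH$ is Gaussian, because it is the closure of the variables $J(1_Bu)$ with $u$ finitely-valued, and these are sums of independent Gaussians. So $|B|=0$. It remains to prove irreducibility. We do this by selecting splittings of the fibres measurably and integrating them.

*Coding.* Regard a point $\alpha$ of the Polish space $\mathcal A=E_0^{\mathbb N\times\mathbb N}$, with $E_0$ discrete, as a sequence of linear maps $\alpha_k:E\to E$, given by their values $\alpha_ke_n\in E_0$. Let $\mathcal R\subset[0,1]\times\mathcal A$ consist of the pairs $(s,\alpha)$ such that

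(a) $\rho_s(\alpha_{k+1}e_n-\alpha_ke_n)\le4^{-k}$ for all $k,n$;

(b) $\lim_kK_s(\alpha_ka,\,b-\alpha_kb)=0$ for all $a,b\in E_0$;

(c) $\liminf_k\rho_s(\alpha_ke_n)>0$ for some $n$, and $\liminf_k\rho_s(e_m-\alpha_ke_m)>0$ for some $m$.

The set $\mathcal R$ is Borel. Under (a), the limit $q(a)=\lim_k(\alpha_ka)\cdot Y^s$ exists for all $a\in E$, is linear in $a$, and satisfies
$$\rho\big((\alpha_ka)\cdot Y^s-q(a)\big)^{1/2}\le M_a2^{-k},\tag{8}$$
where $M_a$ depends only on $a$. Condition (b) then says that the spaces $q(E)$ and $\{b\cdot Y^s-q(b):b\in E\}$ are independent. Condition (c) says that neither is zero.

If $H(Y^s)$ has a splitting $Q\ne0,I$, approximate each $QY_n^s$ sufficiently fast by rational combinations of $Y^s$. This gives an $\alpha$ with $(s,\alpha)\in\mathcal R$. It therefore suffices to show that the projection of $\mathcal R$ to $[0,1]$ is null.

*Selection.* The projection of a Borel subset of $[0,1]\times\mathcal A$ is Lebesgue measurable, and the subset has a Lebesgue measurable section over it (Jankov–von Neumann; see [12, theorems 18.1 and 21.10]). Suppose the projection of $\mathcal R$ is not null. After discarding a null set, we obtain a Borel set $B_0$ with $|B_0|>0$ and a Borel map $s\mapsto\alpha(s)$ with $(s,\alpha(s))\in\mathcal R$ on $B_0$. Put $\alpha(s)=0$ elsewhere. Then (a) and (b) hold for all $s$. Denote the corresponding limits by $q_s$.

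*Integration.* Independence gives $\rho(q_s(a))\le\rho_s(a)$. By (8),
$$\rho_s(\alpha_k(s)a)^{1/2}\le\rho_s(a)^{1/2}+M_a.\tag{9}$$
So $\alpha_k(\cdot)a$ is a step function. By (7) and (8), the limit $\Phi a=\lim_kJ(\alpha_k(\cdot)a)$ exists in $H$ and is linear in $a$. Put $\Psi a=a\cdot X-\Phi a$. By (6) and (9), dominated convergence applies in (7). For all $B$ and all $a,b\in E$ it gives
$$\rho(P_B\Phi a)=\int_B\rho(q_s(a))\,ds,\qquad\rho(P_B\Psi a)=\int_B\rho\big(a\cdot Y^s-q_s(a)\big)\,ds,\tag{10}$$
as well as $K(P_B\Phi a,P_B\Psi b)=0$.

Let $U$ be the span of all $P_B\Phi a$, and $V$ the span of all $P_B\Psi b$. Any $u\in U$ and $v\in V$ can be written over a common finite partition as $u=\sum_jP_{B_j}\Phi a_j$ and $v=\sum_jP_{B_j}\Psi b_j$. Additivity gives $K(u,v)=0$. So $\overline U$ and $\overline V$ are independent. Their sum is closed and contains every $P_BX_n$, so it equals $H$.

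By hypothesis, $\overline U=P_CH$ and $\overline V=P_{C^c}H$ for some $C$. By (10), $q_s(e_n)=0$ for all $n$ and almost every $s\notin C$, while $q_s(e_m)=Y^s_m$ for all $m$ and almost every $s\in C$. Thus (c) fails almost everywhere, contradicting $|B_0|>0$. $\square$

### 3.3 Existence and uniqueness

*Proof of theorem 1.5.* A space with a continuous ISA is diffuse by theorem 3.4, since every set of positive measure can be divided into two such sets.

Conversely, let $H\ne0$ be diffuse, with a dense sequence $(X_n)$. Its splittings form a complete atomless Boolean algebra $\mathfrak B$ by theorem 1.2. Using the measures of section 2.4, choose weights $c_n>0$ such that $\mu=\sum_nc_n\mu_{X_n}$ has total mass one. Then $\mu$ is countably additive and strictly positive.

We claim that $\mathfrak B$ is separable for the metric $\mu(P\triangle Q)$, where $P\triangle Q=PQ'+P'Q$. The variables $(P\triangle Q)f$ and $(P-Q)f$ are the sum and the difference of the same two independent variables. Hence
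$$\|(P\triangle Q)f\|=\|Pf-Qf\|.$$
By (5), convergence $P_kX_n\to PX_n$ for all $n$ therefore implies $\mu(P_k\triangle P)\to0$. The sequences $(PX_n)_n$ form a subset of the separable metric space $H^{\mathbb N}$, so the claim follows.

By Carathéodory's theorem, every separable atomless probability algebra is isomorphic to the Lebesgue measure algebra of $[0,1]$ [9, section 41]. By lemma 2.2, such an isomorphism is a resolution. It contains every splitting, and $(X_n)$ is cyclic. By theorem 3.4 it is a continuous ISA.

By theorem 3.4 again, every continuous ISA is an isomorphism from the Lebesgue measure algebra onto $\mathfrak B$. Two of them differ by a Boolean automorphism of the measure algebra. Every such automorphism is induced by a Borel isomorphism $\tau$ between conull sets [12, theorem 15.10], which necessarily preserves null sets in both directions. A change of variables and the uniqueness in lemma 3.1 show that the Gaussian covariances and Lévy measures of $Y^s$ are $j(s)$ times those of $\tilde Y^{\tau(s)}$. This proves (i). Part (ii) is lemma 3.3, applied in both directions. $\square$

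## 4 Examples and a tail criterion

Let $(Z_t)_{t\in[0,1]}$ be a Lévy process in $\mathbb R^d$ whose value $Z_1$ is irreducible and non-Gaussian. Every real non-Gaussian Lévy process qualifies. The vectors $Z(B)=\int_BdZ$ have coordinates in $H(Z)$, are independent on disjoint sets, and are countably additive in probability. So $P_BZ(C)=Z(B\cap C)$ defines a resolution. The vector $Z_1$, padded with zeros, is cyclic, and every fibre is a copy of it. By theorem 3.4, the components of $H(Z)$ are exactly the spaces $P_BH(Z)$.

In particular, the Poisson process $\Pi$ is diffuse. As a random element of $L^2[0,1]$ it generates the same space and has moments of all orders. So the existence statement of [16] fails in Hilbert space even when the covariance exists. The sum of $\Pi$ and an independent Brownian motion is diffuse too. Thus $G$ is in general different from the Gaussian term of the Lévy–Itô decomposition.

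Tails lighter than Poisson tails exclude such examples.

**Proposition 4.1.** *Suppose that $\mathbb E\exp\big(c|X_t|\log(1+|X_t|)\big)<\infty$ for every $t\in T$ and every $c>0$. Then $D=0$, so $X$ has a discrete ISA, unique up to the choice of an orthonormal basis of $G$. No single value of $c$ suffices.*

*Proof.* Let $f_t$ be the projection of $X_t$ onto $D$. It is an independent summand of $X_t$. By Fubini's theorem, for each $c$ some translate of $f_t$ satisfies the moment condition. Since $c$ is arbitrary, $f_t$ itself satisfies it for all $c$.

An infinitely divisible variable $f$ with nonzero Lévy measure has $\mathbb Ee^{c|f|\log|f|}=\infty$ for all large $c$ [15, theorem 26.1]. So each $f_t$ is Gaussian, by theorem 1.2(ii). An infinitely divisible vector with Gaussian coordinates has zero Lévy measure. Hence $D$, which is the closed span of the $f_t$, is Gaussian, and so $D=0$.

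For fixed $c$, the diffuse process $\varepsilon\Pi$ satisfies the moment condition whenever $0<\varepsilon<\min(1,1/c)$. $\square$

The proposition covers all processes with bounded or sub-Gaussian coordinates, with no uniformity in $t$.

## 5 Conclusion

Uniqueness of ISA requires neither finite dimension nor moments, because away from the Gaussian part all independent splittings of a process commute. Existence requires one further kind of source, a continuous family of irreducible infinitely divisible laws. With it, every process with separable span has an ISA, and the indeterminacies are still permutation, scaling and Gaussian rotation. Separability enters only in resolving the diffuse part and in counting the discrete sources. All statements concern the law of the process, and estimating the three parts from finitely many sample paths remains open.

## Footnotes

[^1]: Definition 1.1 of [16] is worded with pairwise independence, but mutual independence is needed. For independent random signs, $(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$ has pairwise independent coordinates. It is also irreducible, because its support consists of the vertices of a tetrahedron, whereas the support of a nontrivial product contains those of a parallelogram.
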